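# Which Rate Regions Make Deadline Oblivious Scheduling Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deadline oblivious scheduler serves real-time jobs without being told when they expire. If rates are divisible and partial service earns a concave reward, known results guarantee such a scheduler a fraction $1-1/e$ of the prescient reward on arbitrary convex rate regions. We ask how the best fraction depends on the shape of the region of feasible job rates. In the first part, we determine it exactly for $p$-convex regions, which arise when each job has its own stream and power grows as the $p$-th power of rate. For $p=2$, which includes axis-aligned ellipsoids, the answer is $\sin 1\approx0.841$. In the second part, we treat every class of convex regions. One geometric parameter determines the worst-case loss within a factor of two, and $1-1/e$ can be beaten if and only if the class does not contain arbitrarily large, arbitrarily accurate copies of time sharing. For parallel Gaussian streams with one active job each, and enough total power to give all of them SNR $\rho$, the optimal loss is $(1+o(1))/(e\ln\rho)$ as $\rho\to\infty$. Finally, we extend the guarantees to timely throughput over i.i.d. frames, where the constant for $p$-convex regions is again optimal.

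## I. Introduction

Interactive video and similar applications produce large jobs that are useful only before a deadline, and that keep part of their value when delivered in part. A Base Station (BS) often has no reliable access to those deadlines. ElAzzouni, Ekici and Shroff [1] modeled this situation with concave rewards and time-varying convex rate regions, and gave a deadline oblivious algorithm with competitive ratio about $3.6$.

Their model allows general convex regions because power control and multiple antennas let a BS do better than time sharing. Their guarantee, however, is the same for every region. The shape should matter. Under time sharing, whatever is sent to a patient job is taken from an urgent one. If the region is a box, jobs do not compete and deadline information is worthless. This suggests the question: **How much is lost by not knowing deadlines, as a function of the shape of the rate region?**

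We measure efficiency by the fraction of the prescient reward that can be guaranteed for all concave rewards and any number of jobs. Our contributions are as follows.

1. We find the exact fraction $c_p$ for $p$-convex regions of job rates, for every $p>1$ (Theorems IV.1 and IV.4). It is attained by a max-weight rule with explicit weights that are updated continuously within a slot. The result also covers a scheduler with $\kappa\ge1$ times the capacity of the benchmark. For $p=2$ the optimal fraction is $\kappa\sin(1/\kappa)$.
2. For every class of regions, we determine the loss within a factor of two, and we give a necessary and sufficient condition for beating $1-1/e$ (Theorem V.1).
3. For parallel Gaussian streams with one active job each and an SNR floor $\rho$, we show that greedy scheduling has asymptotically optimal loss as $\rho\to\infty$ (Theorem V.6). At 20 dB the optimal fraction lies between $0.926$ and $0.935$.
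4. For i.i.d. frames and $p$-convex regions, $c_p$ is also the largest fraction of the prescient timely-throughput region that can be guaranteed (Theorem VI.1). We explain why the claim of full timely throughput in [1] needs correction.

Our hard inputs use one fixed channel and release all jobs together. A scheduler that knew the deadlines would be optimal on them, so the loss is due to missing deadlines alone.

The closest earlier work is on online matching. The constant $1-1/e$ goes back to Karp, Vazirani and Vazirani [2], and discounting by the fraction of budget used appears in [3], [4]. Devanur and Jain [5] treated concave returns, and [6] allowed one decision to benefit several agents. Eghbali and Fazel [7] studied convex feasible sets and optimal smoothing. Patton [8] obtained $1-1/e$ for all concave objectives with diminishing returns; see also [9]. Thus $1-1/e$, rather than $1/3.6$, is the baseline for our problem. Better constants are known for restricted rewards [5], [7], or when few agents compete in each round [4]. Our results need neither restriction.

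We take the continuous primal-dual method from this literature. The main new step is to use the shape of the region when bounding its support function at the final dual prices, where the usual analysis uses only monotonicity. Hidden deadlines were also studied by Reddy and Vaze [10], for unit jobs with an energy cost in the objective. Our geometric notions come from Banach lattice theory [11], [12].

## II. System Model

We use the model of [1]. Job $j\in J$ has an arrival slot $a_j$, a deadline $d_j$, a size $Y_j$, a reward function $f_j$ and a user $U_j$. It is active in slots $a_j,\dots,d_j$. Each $f_j:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $f_j(0)=0$ and finite slope at $0$. We take $f_j$ to be constant beyond $Y_j$, so excess service is simply discarded.

A *region* is a nonempty, compact, convex, downward closed subset of $\mathbb R_+^J$. In slot $t$ the BS observes the region $R[t]$, in which inactive jobs have rate zero, and chooses $x_t\in R[t]$. A *deadline oblivious* scheduler knows the past and present regions and the sizes, rewards and users of the jobs that have arrived. It learns a deadline only after the job expires.

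A *class* $\mathcal R$ is a set of regions, of any finite dimensions and not all equal to $\{0\}$. We require it to be closed under relabeling jobs, adding jobs of rate zero, and forcing some rates to zero. Two classes will be of particular interest.

- **$p$-convex regions, $\mathcal C_p$.** A region $R$ is $p$-convex if $\{(x_j^p)_j:x\in R\}$ is convex. In the language of [11], this is $p$-convexity with constant one. It holds when rate $x_j$ costs power $(x_j/h_j)^p$ and the powers obey convex constraints.
- **Shannon regions, $\mathcal S_\rho$.** For a set $A$ of jobs, these consist of the $x\ge0$ supported on $A$ with $\sum_{j\in A}(e^{x_j}-1)/h_j\le1$. The gains must satisfy $\sum_{j\in A}1/h_j\le1/\rho$, so the power budget suffices to give every stream SNR $\rho$ at once.

Regions are always expressed in job coordinates. These two classes therefore describe systems in which each stream has at most one active job. Section V-B discusses several jobs per user.

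## III. Problem Formulation

Let $y_j(t)=\sum_{s\le t}x_{sj}$, and let $T$ be the horizon. The scheduler earns $P=\sum_j f_j(y_j(T))$. The prescient optimum is

$$P^*=\max_{z_t\in R[t]}\ \sum_j f_j\Big(\sum_t z_{tj}\Big).$$

**Definition III.1.** The *efficiency* $c(\mathcal R)$ is the supremum of the numbers $c$ for which some deadline oblivious scheduler, possibly randomized, has $\mathbb EP\ge cP^*$ on every input with regions in $\mathcal R$. The *loss* is $1-c(\mathcal R)$. The optimal competitive ratio in the convention of [1] is $1/c(\mathcal R)$.

To bound $c(\mathcal R)$ from above, it suffices to bound $\mathbb EP/\mathbb EP^*$ for all schedulers on one random input.

### Dual Problem

Write $\sigma_R(w)=\max_{x\in R}\langle w,x\rangle$. Every reward has the standard decomposition into capped linear *layers*,

$$f_j(y)=\int_{(0,Y_j]}\min(y,B)\,d\mu_j(B),\tag{1}$$

where the finite measure $\mu_j$ is defined by $\mu_j((y,\infty))=f_j'(y+)$.

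**Lemma III.2 (Weak duality).** Let $0\le\beta_j(B)\le c$ be measurable, and put $\bar\beta_j=\int\beta_j\,d\mu_j$. Then

$$cP^*\le\sum_j\int B\,(c-\beta_j(B))\,d\mu_j(B)+\sum_t\sigma_{R[t]}(\bar\beta).$$

*Proof.* We have $c\min(Z,B)\le(c-\beta)B+\beta Z$ for $0\le\beta\le c$. Apply this to each layer of the optimal solution and sum. ∎

Two of our algorithms change their rates continuously within a slot. They follow an inclusion $\dot y\in\Phi(y)$, where $\Phi$ is bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has an absolutely continuous solution on every bounded interval [13, Ch. 2]. By the maximum theorem, these hypotheses hold when $\Phi(y)$ is the set of maximizers over a region of a function that is jointly continuous in $(y,x)$ and concave in $x$. The average rate over the slot is feasible by convexity.

## IV. Curvature-Matched Deadline Oblivious (CDO) Algorithm

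### A. Algorithm

On a curved region, a max-weight rule spreads service over all jobs of positive weight. The prescient scheduler can favor an urgent job, but pays more than proportionally for doing so. We choose the weights to exploit this.

Fix $p>1$ and put $q=p/(p-1)$. We let the online scheduler use $\kappa R[t]$ for a fixed $\kappa\ge1$, while $P^*$ is still computed on $R[t]$. The original problem is $\kappa=1$. Define

$$H(s)=\frac{p-1+s^p}{p},\qquad I(s)=\int_0^s\frac{dv}{H(v)}.$$

Since $H<1$ on $[0,1)$, there is a unique $s_0\in(0,1)$ with $I(s_0)=1/\kappa$. Set

$$c_p(\kappa)=\frac{\kappa s_0}{H(s_0)},\qquad c_p=c_p(1).\tag{2}$$

For $p=2$ we have $I(s)=2\arctan s$, and hence $c_2(\kappa)=\kappa\sin(1/\kappa)$. The substitution $s=(p-1)v$ shows that $c_p(\kappa)\to\kappa(1-e^{-1/\kappa})$ as $p\downarrow1$.

As $s$ runs from $0$ to $s_0$, the quantity

$$y=1-\kappa\,(I(s)-s)$$

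decreases strictly from $1$ to $y_0=\kappa s_0$. Let $s(y)$ be its inverse, extended by $s(y)=s_0$ for $y\le y_0$ and by $s(y)=0$ for $y\ge1$. Define the *discount* $\psi$ and the *price* $\alpha$ by

$$\psi(y)=\frac{s(y)^p}{H(s(y))},\qquad \alpha(y)=\frac{s(y)}{H(s(y))}.$$

Direct calculation gives

$$\frac{dy}{ds}=-\frac{\kappa(1-s^p)}{pH},\qquad \frac{d\alpha}{ds}=\frac{1-s^p}{qH^2},\qquad 1-\psi=\frac{1-s^p}{qH}.\tag{3}$$

Both $\psi$ and $\alpha$ are continuous and nonincreasing in $y$, and they vanish exactly when $y\ge1$. Also $\psi<1$ and $\kappa\alpha\le c_p(\kappa)$.

**Algorithm 1 (CDO).**

1. When job $j$ arrives, set $y_j=0$ and define $w_j(y)=\int\psi(y/B)\,d\mu_j(B)$.
2. In slot $t$, for $\tau\in[t-1,t]$, follow
$$\dot y(\tau)\in\arg\max_{x\in\kappa R[t]}\ \sum_j w_j(y_j(\tau))\,x_j .$$
3. Transmit $x_t=y(t)-y(t-1)$.

### B. Analysis

**Theorem IV.1.** If every $R[t]$ is $p$-convex, CDO achieves $P\ge c_p(\kappa)P^*$.

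We write $c=c_p(\kappa)$ in the rest of this section. The proof uses two lemmas about the function

$$k(a,w)=\sup_{r\ge0}\Big\{ar-\frac wp(r^p-1)\Big\},\qquad a,w\ge0.\tag{4}$$

We have $k(0,0)=0$, and $k(a,w)=w/p+a^qw^{1-q}/q$ for $w>0$. Since $k$ is a supremum of linear functions,

$$k\Big(\int a\,d\mu,\int w\,d\mu\Big)\le\int k(a,w)\,d\mu.\tag{5}$$

The first lemma is the only place where the shape of the region is used.

**Lemma IV.2.** Let $R$ be $p$-convex, and let $x$ maximize $\langle w,\cdot\rangle$ over $R$, where $w\ge0$. If $a\ge0$ and $a_j=0$ whenever $w_j=0$, then

$$\sigma_R(a)\le\sum_jk(a_j,w_j)\,x_j.$$

*Proof.* Fix $z\in R$. By $p$-convexity, the function

$$\varepsilon\mapsto\sum_jw_j\big((1-\varepsilon)x_j^p+\varepsilon z_j^p\big)^{1/p}$$

on $[0,1]$ is largest at $0$. A coordinate with $w_j>0$, $x_j=0$ and $z_j>0$ would make its right derivative infinite, so there is no such coordinate. Thus only coordinates with $w_jx_j>0$ contribute to $\langle a,z\rangle$.

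On those coordinates put $r_j=z_j/x_j$. The derivative condition is $\sum_jw_jx_j(r_j^p-1)\le0$. By (4),

$$a_jz_j\le k(a_j,w_j)x_j+\tfrac1p w_jx_j(r_j^p-1).$$

Summing proves the claim. ∎

The second lemma shows that each layer pays exactly for its share of the dual cost.

**Lemma IV.3.** Let $S(y)=\int_0^y\psi(u)^{1-q}du$. Then

$$k(\alpha(y),\psi(y))=1\qquad(0\le y<1),\tag{6}$$

$$S(y)=\kappa\,\alpha(y)^{1-q}\qquad(y_0\le y<1),\tag{7}$$

$$c-\kappa\alpha(y)+\int_0^yk(\alpha(y),\psi(u))\,du=\min(y,1)\qquad(y\ge0).\tag{8}$$

*Proof.* Since $p(q-1)=q$, we have $\alpha^q\psi^{1-q}=1/H$. Hence $k(\alpha,\psi)=(s^p/p+1/q)/H=1$, which is (6).

At $y_0$, both sides of (7) equal $\kappa s_0^{1-q}H(s_0)^{q-1}$. By (3), both have derivative $-\kappa s^{-q}H^{q-2}(1-s^p)/p$ with respect to $s$. This proves (7).

On $[0,y_0]$ the discount is constant and $\kappa\alpha=c$, so (8) follows from (6). On $[y_0,1)$, the left side of (8) is

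$$c-\kappa\alpha(y)+\frac1p\int_0^y\psi+\frac1q\alpha(y)^qS(y).$$

Its derivative in $y$ is $(\alpha^{q-1}S-\kappa)\alpha'+k(\alpha,\psi)$, which equals $1$ by (6) and (7). Thus (8) holds on $[0,1)$.

As $y\uparrow1$ we have $\alpha^qS=\kappa\alpha\to0$. Therefore $c+\frac1p\int_0^1\psi=1$, which is (8) for $y\ge1$. ∎

*Proof of Theorem IV.1.* Let $y_j=y_j(T)$ and $\bar\alpha_j=\int\alpha(y_j/B)\,d\mu_j(B)$. If $w_j(y_j(\tau))=0$ at some time, then $y_j\ge B$ for $\mu_j$-almost every $B$, so $\bar\alpha_j=0$. Lemma IV.2 therefore applies to $\kappa R[t]$. For almost every $\tau\in[t-1,t]$ it gives

$$\sigma_{R[t]}(\kappa\bar\alpha)\le\sum_jk\big(\bar\alpha_j,w_j(y_j(\tau))\big)\,\dot y_j(\tau).$$

Integrate over time and then apply (5):

$$\begin{aligned}\sum_t\sigma_{R[t]}(\kappa\bar\alpha)&\le\sum_j\int_0^{y_j}k(\bar\alpha_j,w_j(u))\,du\\&\le\sum_j\int B\int_0^{y_j/B}k\big(\alpha(y_j/B),\psi(u)\big)\,du\,d\mu_j(B).\end{aligned}\tag{9}$$

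Now use Lemma III.2 with $\beta_j(B)=\kappa\alpha(y_j/B)$. By (9), (8) and (1),

$$cP^*\le\sum_j\int B\min(y_j/B,1)\,d\mu_j(B)=P.\qquad∎$$

### C. Optimality

**Theorem IV.4.** No deadline oblivious scheduler using $\kappa R[t]$, even a randomized one, guarantees a fraction larger than $c_p(\kappa)$ on $\mathcal C_p$. This holds for a fixed $\ell_p$ ball and identical jobs that arrive together, with i.i.d. deadlines from a known distribution. In particular,

$$c(\mathcal C_p)=c_p,\qquad c(\mathcal C_2)=\sin1.$$

*Proof.* Put $\nu=1-\psi(0)$ and $G(u)=\nu/(1-\psi(u))$ for $u\in[0,1]$. The function $G$ equals $1$ on $[0,y_0]$ and then decreases to $\nu$. Let $L\in[y_0,1]$ be random, with $\Pr(L>u)=G(u)$ for $u<1$ and $\Pr(L=1)=\nu$.

*Two identities.* By (3),

$$\int_0^1G(u)\,du=\kappa s_0+\frac{\kappa\nu q}{p}s_0=\frac{\kappa s_0}{H(s_0)}=c.\tag{10}$$

Next, $G\,d\psi=(1-\psi)\,dG$. Together with (6), this gives

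$$d(\psi^qG)=q\psi^{q-1}(1-\psi/p)\,dG=\alpha^q\,dG.$$

Integrating from $u$ to $1$, where $\psi$ and $\alpha$ vanish, yields

$$\mathbb E\big[\alpha(L)^q\,\mathbf 1\{L>u\}\big]=\psi(u)^qG(u).\tag{11}$$

*The input.* Define a clock $\varphi(u)=\kappa^{-1}\int_0^uG^{1/p}$. For an integer $K$ let $\ell=\varphi(1)/K$, and identify slot $t$ with the clock interval $((t-1)\ell,t\ell]$. There are $N$ jobs with reward $\min(y,1)$, all arriving in slot $1$. The region, restricted in each slot to the active jobs, is

$$R=\Big\{x\ge0:\ \sum_jx_j^p\le N\ell^p\Big\}.$$

Draw independent copies $L_1,\dots,L_N$ of $L$. If $L_j<1$, job $j$ is *urgent* and has deadline $\lceil\varphi(L_j)/\ell\rceil$. Otherwise it is *patient* and has deadline $K+\lceil1/\ell\rceil$.

*The prescient reward.* After slot $K$, giving each patient job $\ell$ per slot completes all of them. At clock time $\varphi(u)$, for $u<1$, tentatively serve job $j$ at rate

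$$z_j(u)=\Big(\frac{\alpha(L_j)}{\psi(u)}\Big)^{q-1}G(u)^{-1/p}\,\mathbf 1\{L_j>u\}.$$

By (7), each urgent job would receive

$$\int_0^1z_j(u)\varphi'(u)\,du=\frac{\alpha(L_j)^{q-1}S(L_j)}{\kappa}=1.$$

By (11), $\mathbb Ez_j(u)^p=1$. Hence $Z_N(u)=N^{-1}\sum_jz_j(u)^p$ tends to $1$ almost surely for each $u$.

Divide all tentative rates by $\max(1,Z_N(u))^{1/p}$. Their integrals over each slot then lie in $R$, by convexity. By dominated convergence, the expected service that a given job loses in this scaling tends to zero. Thus $\mathbb EP^*/N\to1$ as $N\to\infty$.

*The online reward.* For $t\le K$, define $u_t$ by $\varphi(u_t)=(t-1)\ell$. Job $j$ is active in slot $t$ exactly when $L_j>u_t$. Given everything the scheduler has seen, each active job is urgent with probability $1-\nu/G(u_t)$.

If $N_t$ jobs are active, Hölder's inequality bounds the total service in the slot by $\kappa\ell N^{1/p}N_t^{1/q}$. By Jensen's inequality, its mean is at most $\kappa\ell NG(u_t)^{1/q}$. A patient job earns at most $1$. Hence

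$$\frac{\mathbb EP}{N}\le\nu+\sum_{t=1}^K\kappa\ell\,\big(G(u_t)-\nu\big)\,G(u_t)^{-1/p}.$$

The sum is a Riemann sum in clock time. As $K\to\infty$, the right side tends to $\nu+\int_0^1(G(u)-\nu)\,du$, which equals $c$ by (10). ∎

### D. Lightweight Algorithm

The flow can be replaced by one maximization per slot, using the weights at the start of the slot. If job $j$ receives at most $\Delta_j$ per slot, this version achieves

$$P\ge c_p(\kappa)P^*-\frac1p\sum_jf_j'(0)\Delta_j.$$

Indeed, (4) gives $k(a,w')\le k(a,w)+(w'-w)/p$ for $w'\ge w$. Freezing the weights therefore adds at most $\Delta_j[w_j(y_j(t-1))-w_j(y_j(t))]/p$ to (9) for job $j$ in slot $t$. These terms telescope, and $w_j(0)\le f_j'(0)$. Subdividing slots makes the error arbitrarily small.

## V. Arbitrary Rate Regions

### A. Characterization

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Let $m_n(R)$ be the least $m$ such that $z^1\vee\dots\vee z^n\in mR$ for all $z^1,\dots,z^n\in R$. It measures the time needed to deliver the maximum of $n$ feasible rate vectors. By separation,

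$$m_n(R)=\sup\big\{\langle w,z^1\vee\dots\vee z^n\rangle:\ z^i\in R,\ w\ge0,\ \sigma_R(w)=1\big\}.$$

For a class put $m_n=\sup_{R\in\mathcal R}m_n(R)\in[1,n]$. Boxes have $m_n=1$, and time sharing among $n$ jobs has $m_n=n$. In general, $m_n=n$ means that the class contains arbitrarily accurate copies of time sharing among $n$ groups of jobs. The number $m_2$ is the *Riesz angle* of Borwein and Sims [12].

**Theorem V.1.** For every class $\mathcal R$, the following hold.

(a) The loss satisfies $\ \frac12\big(1-\frac1{m_2}\big)\le1-c(\mathcal R)\le1-\frac1{m_2}$.

(b) If $m_n=n$ for all $n$, then $c(\mathcal R)=1-1/e$.

(c) If $m_n\le n-\eta$ for some $n\ge2$ and $\eta>0$, then $c(\mathcal R)\ge1-\frac1e+\frac{\eta^2}{4000\,n^4}$.

We use four lemmas. The first concerns *Greedy*, which in each slot maximizes $\sum_jf_j(y_j(t-1)+x_j)$ over $x\in R[t]$.

**Lemma V.2.** Suppose that $\langle w,(z-x)^+\rangle\le\xi\langle w,x\rangle$ for all $R\in\mathcal R$, $w\ge0$, $z\in R$ and all maximizers $x$ of $\langle w,\cdot\rangle$ over $R$. Then Greedy has $P^*\le(1+\xi)P$.

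*Proof.* By the optimality condition, $x_t$ maximizes $\langle w_t,\cdot\rangle$ over $R[t]$ for some supergradient $w_t\ge0$ of the total reward at $y(t)$. Concavity gives $\sum_t\langle w_t,x_t\rangle\le P$ and $w_{tj}\ge f_j'(y_j(T)+)$. For an optimal schedule $z$,

$$P^*-P\le\sum_jf_j'(y_j(T)+)\sum_t(z_{tj}-x_{tj})\le\sum_t\langle w_t,(z_t-x_t)^+\rangle\le\xi P.\qquad∎$$

The second lemma applies the triangular construction of [2] to groups of jobs.

**Lemma V.3.** For every $n$,

$$c(\mathcal R)\le\sum_{i=1}^n\min\Big(\frac1n,\ \frac1{m_n}\sum_{t=1}^i\frac1{n-t+1}\Big).$$

*Proof.* Choose $R\in\mathcal R$, $w\ge0$ and $u=z^1\vee\dots\vee z^n$ with $z^i\in R$, such that $\sigma_R(w)=1$ and $M=\langle w,u\rangle$ is close to $m_n$. Partition the jobs into $n$ groups so that $u_j=z^i_j$ on group $i$. Give job $j$ the reward $w_j\min(y,u_j)$. Release all jobs in slot $1$, and assign the deadlines $1,\dots,n$ to the groups in uniformly random order.

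Each group can be completed in one slot, so $P^*=M$. In slot $t$, the online scheduler distributes service of $w$-value at most $1$. Each of the $n-t+1$ surviving groups is equally likely to have a given deadline $i\ge t$. The group with deadline $i$ therefore earns at most $\sum_{t\le i}1/(n-t+1)$ in expectation. It also earns at most its expected worth, $M/n$. Sum over $i$, divide by $M$, and let $M\to m_n$. ∎

For part (c), we show that the classical analysis has slack whenever the online and prescient allocations overlap. Let $c_1=1-1/e$, and let $\psi_1(y)=(1-e^{y-1})^+$ be the discount of [3]. With $\Psi(y)=\int_0^y\psi_1$, we have

$$\min(y,1)-\Psi(y)=c_1-\psi_1(y),\qquad\Psi(y)\ge\min(y,1)/e.\tag{12}$$

**Lemma V.4.** Let $x,z\ge0$ be integrable functions on $[0,T]$. Put $y(\tau)=\int_0^\tau x$, $\bar y=\min(y(T),1)$ and $Z=\int_0^Tz$. For $0\le\theta\le1/(2e)$,

$$\bar y\ge(c_1-e\theta^2)\min(Z,1)+\int_0^T\psi_1(y(\tau))\,\big[x-z+\theta(x\wedge z)\big]\,d\tau.$$

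*Proof.* Put $v(\tau)=\psi_1(y(\tau))$ and $D(\tau)=v(\tau)-\psi_1(\bar y)\ge0$. By (12),

$$\bar y-\int v(x-z)=c_1-\psi_1(\bar y)+\psi_1(\bar y)Z+\int Dz\ \ge\ c_1\min(Z,1)+E,$$

where $E=(c_1-\psi_1(\bar y))(1-Z)^++\int Dz$. It remains to show that

$$\theta\int v\,(x\wedge z)\le E+e\theta^2\min(Z,1).$$

We use the fact that $\psi_1'\le-1/e$ on $(0,1)$.

If $Z\le1/2$, then $E\ge\bar y/(2e)\ge\theta\Psi(\bar y)=\theta\int vx$, which suffices.

If $Z>1/2$, then

$$\int\big[\theta v(x\wedge z)-Dz\big]\le\int(\theta v-D)^+x\le\int_0^{\bar y}\Big(\theta-\frac{\bar y-u}{e}\Big)^+du\le\frac{e\theta^2}2.$$

The last quantity is at most $e\theta^2\min(Z,1)$. ∎

The last lemma finds one allocation that overlaps every nearly optimal allocation.

**Lemma V.5.** Suppose that $m_n(R)\le n-\eta$, and put $\gamma=\eta/(4n^2)$. For every $w\ge0$ and $0<\theta\le1$ there is $x\in R$ with

$$\Gamma_R(w,x):=\min_{z\in R}\ \langle w,\ x-z+\theta(x\wedge z)\rangle\ \ge\ \gamma\theta\,\sigma_R(w).$$

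*Proof.* The case $\sigma_R(w)=0$ is trivial, so normalize $\sigma_R(w)=1$. Put $\zeta=\eta/n$ and $\varepsilon=\theta\zeta/(2n)$. Call $z\in R$ *good* if $\langle w,z\rangle\ge1-\varepsilon$.

Start with a maximizer $z^1$. Given $z^1,\dots,z^i$ with coordinatewise maximum $u^i$, choose a good $z^{i+1}$ with $\langle w,z^{i+1}\wedge u^i\rangle\le\zeta$, if one exists. Each step increases $\langle w,u^i\rangle$ by at least $1-\varepsilon-\zeta$. Reaching $i=n$ would give

$$\langle w,u^n\rangle\ge n-(n-1)(\varepsilon+\zeta)>n-\eta,$$

which is impossible. So the process stops at some $i<n$. Take

$$x=\frac{z^1}2+\frac{z^1+\dots+z^i}{2i}.$$

Then $\langle w,x\rangle\ge1-\varepsilon/2$ and $x\ge u^i/(2n)$.

If $z$ is not good, then $\langle w,x-z\rangle\ge\varepsilon/2$. If $z$ is good, the stopping rule gives $\theta\langle w,x\wedge z\rangle\ge\theta\zeta/(2n)=\varepsilon$, while $\langle w,x-z\rangle\ge-\varepsilon/2$. Hence $\Gamma_R(w,x)\ge\varepsilon/2=\gamma\theta$. ∎

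*Proof of Theorem V.1.* (a) Since $(z-x)^+=(x\vee z)-x$, Lemma V.2 applies with $\xi=m_2-1$. This gives $c(\mathcal R)\ge1/m_2$. Lemma V.3 with $n=2$ gives $c(\mathcal R)\le\frac12+\frac1{2m_2}$.

For the other two parts, use the weights $w_j=\int\psi_1(y_j(\tau)/B)\,d\mu_j(B)$. Let $z(\tau)$ be an optimal schedule, constant within each slot. Apply Lemma V.4 to $\dot y_j/B$ and $z_j/B$, multiply by $B$, integrate against $\mu_j$ and sum over $j$. This gives

$$P\ge(c_1-e\theta^2)P^*+\int_0^T\langle w,\ \dot y-z+\theta(\dot y\wedge z)\rangle\,d\tau.\tag{13}$$

(b) With $\theta=0$ and the max-weight flow, (13) recovers the known bound $c(\mathcal R)\ge c_1$. Lemma V.3 with $m_n=n\to\infty$ gives

$$c(\mathcal R)\le\int_0^1\min\big(1,-\ln(1-v)\big)\,dv=c_1.$$

(c) Take $\theta=\gamma/25$. Since $\eta\le n-1$, we have $\theta\le1/400$. In slot $t$, let $\dot y$ maximize $\Gamma_{R[t]}(w,\cdot)$ over $R[t]$. This function is jointly continuous and concave in its second argument, so the flow exists. It uses no deadlines.

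By Lemma V.5 and (12), the integral in (13) is at least

$$\gamma\theta\int_0^T\langle w,\dot y\rangle\,d\tau=\gamma\theta\sum_j\int B\,\Psi(y_j(T)/B)\,d\mu_j(B)\ge\frac{\gamma\theta}{e}P.$$

In particular $P\ge0.63P^*$. Substituting this bound back, we get

$$P\ge\Big(c_1-e\theta^2+\frac{0.63\,\gamma\theta}{e}\Big)P^*\ge\Big(c_1+\frac{\gamma^2}{250}\Big)P^*.$$

Finally, $\gamma^2/250=\eta^2/(4000n^4)$. ∎

We make no claim about the computational cost of the rule in part (c).

### B. Shannon Regions

For Shannon regions, the gap of a factor two in part (a) can be closed at high SNR.

**Theorem V.6.** For every $\rho>0$ we have $c(\mathcal S_\rho)>1-1/e$ and

$$\frac1e\Big(1-\frac{\ln(1+\rho)}{\ln(1+e\rho)}\Big)\ \le\ 1-c(\mathcal S_\rho)\ \le\ \frac1{1+e\ln(1+\rho)}.$$

Greedy achieves the bound on the right. Both bounds are $(1+o(1))/(e\ln\rho)$ as $\rho\to\infty$.

*Proof.* All sums are over the set $A$ of jobs in the region. Put $g=(\sum_j1/h_j)^{-1}\ge\rho$ and $\pi_j=g/h_j$. Then $\sum_j\pi_j=1$, and the region is $\{x\ge0:\sum_j\pi_je^{x_j}\le1+g\}$.

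*Greedy.* Let $x$ maximize $\langle w,\cdot\rangle$, where $w\ge0$ does not vanish on $A$. The power constraint is tight. After scaling $w$, the KKT conditions say that $w_j\le v_j:=\pi_je^{x_j}/(1+g)$, with equality when $x_j>0$. The $v_j$ sum to $1$. For feasible $z$, the inequality $u^+\le e^{u-1}$ gives

$$\langle w,(z-x)^+\rangle\le\frac1e\sum_jv_je^{z_j-x_j}\le\frac1e.$$

By Jensen's inequality,

$$\langle w,x\rangle=\sum_jv_jx_j\ge-\ln\sum_jv_je^{-x_j}=\ln(1+g).$$

So Lemma V.2 applies with $\xi=1/(e\ln(1+\rho))$.

*The hard input.* Take $N\ge3$ jobs with $h_j=N\rho$ and reward $\min(y,Y)$, where $Y=\ln(1+e\rho)$. All arrive in slot $1$. A uniformly random set of $\lfloor N/e\rfloor$ jobs has deadline $1$, and the others have deadline $N+1$.

Any $\lfloor N/e\rfloor$ jobs can be completed in one slot, so $P^*=NY$. By Jensen's inequality, the total service in slot $1$ is at most $N\ln(1+\rho)$. That service is chosen independently of the deadlines. Hence

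$$\mathbb EP\le\lfloor N/e\rfloor\ln(1+\rho)+(N-\lfloor N/e\rfloor)Y.$$

Letting $N\to\infty$ gives the bound on the left.

*Strict improvement at every SNR.* Let $u$ be the maximum of $n$ feasible vectors, so that $\sum_j\pi_je^{u_j}\le1+ng$. Put $m=\ln(1+n\rho)/\ln(1+\rho)\ge1$. The ratio $((1+g)^m-1)/g$ is nondecreasing in $g$ and equals $n$ at $g=\rho$. Hence

$$\sum_j\pi_je^{u_j/m}\le(1+ng)^{1/m}\le1+g.$$

Thus $m_n\le\ln(1+n\rho)/\ln(1+\rho)$. This is less than $n$ for $n\ge2$, so Theorem V.1(c) applies. ∎

Theorem V.1 also covers several jobs per user, where the region constrains each user's total rate.

- If each user has at most $d$ active jobs, then $m_n$ in job coordinates is at most $d$ times $m_n$ in user coordinates. The latter is at most $n^{1/p}$ for $\mathcal C_p$ and is $O(\log n)$ for $\mathcal S_\rho$. Both models therefore beat $1-1/e$ for every fixed $d$.
- If $d$ is unbounded, the jobs of one user form a time-sharing system, and the efficiency is exactly $1-1/e$.

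## VI. Stochastic Setting with Timely Throughput Constraints

As in [1], [14], time is now divided into frames, and every job expires within its frame. There are finitely many users. The inputs of different frames are i.i.d., with bounded total size and total reward. Let $P[k]$ be the reward in frame $k$, and let $b_i[k]$ be the traffic delivered on time to user $i$.

Call $(r,\delta)$ *feasible* if some rule that sees each whole frame in advance has expected reward at least $r$ and gives each user $i$ expected timely throughput at least $\delta_i$.

We use the virtual queues of [1], [15], with scaled targets. Take a deadline oblivious algorithm that guarantees a fraction $c$ on the class of regions in use. Starting from $Q[1]=0$, run it in frame $k$ with the rewards

$$Vf_j(y)+Q_{U_j}[k]\min(y,Y_j),$$

where $V>0$. Then update $Q_i[k+1]=(Q_i[k]+c\delta_i-b_i[k])^+$.

**Theorem VI.1.** If $(r,\delta)$ is feasible, this scheduler satisfies

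$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb EP[k]\ge cr-\frac{B_0}V,\qquad\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb Eb_i[k]\ge c\delta_i\quad\text{for all }i,$$

where $B_0$ does not depend on $V$. For $p$-convex regions one may take $c=c_p$. For every $c'>c_p$, there is a system with $p$-convex regions and a feasible $\delta$ for which no deadline oblivious scheduler attains $c'\delta$.

*Proof.* Let $\Lambda[k]=\frac12\sum_iQ_i[k]^2$, and let $B_0$ bound $\frac12\sum_i(c\delta_i-b_i[k])^2$. The input of frame $k$ is independent of $Q[k]$. The guarantee for the modified rewards therefore gives

$$\mathbb E\Big[VP[k]+\sum_iQ_i[k]b_i[k]\ \Big|\ Q[k]\Big]\ge c\Big(Vr+\sum_iQ_i[k]\delta_i\Big).$$

Squaring the queue update, we obtain $\mathbb E(\Lambda[k+1]-\Lambda[k])\le B_0+V(\mathbb EP[k]-cr)$.

Summing over $k$ and using $\Lambda\ge0$ proves the reward bound. Since rewards are bounded, the same sum gives $\mathbb EQ_i[K+1]=O(\sqrt K)$. The throughput bound follows from $Q_i[K+1]\ge\sum_{k\le K}(c\delta_i-b_i[k])$.

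For the last claim, use the input of Theorem IV.4 with $\kappa=1$ independently in each frame, with one user per job. By symmetry, $\delta_i=1-\varepsilon$ for all $i$ is feasible when $N$ is large. With fine enough slots, every deadline oblivious scheduler delivers at most $(c_p+\varepsilon)N$ per frame in expectation. Take $\varepsilon$ small. ∎

Theorem V.4 of [1] states that a deadline oblivious algorithm meets the unscaled targets $\delta$ whenever they are strictly feasible with look-ahead. This fails in general. Let two users share $x_1+x_2\le1$, with one unit job each per frame, and let the deadlines be $(1,2)$ or $(2,1)$ with equal probability. Then $(1,1)$ is feasible, so $(0.9,0.9)$ is strictly feasible. Yet an oblivious scheduler delivers at most $3/2$ in total, in expectation. The drift comparison in [1] applies the competitive ratio to the target term as well as to the service term. That comparison is valid once the online targets are scaled as above.

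## VII. Numerical Results

The values below are evaluations of our formulas, not simulations. The first table gives the optimal fraction (2) and the corresponding competitive ratio.

| Regions | All convex | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| Optimal fraction | 0.632 | 0.841 | 0.891 | 0.917 |
| Competitive ratio | 1.582 | 1.188 | 1.122 | 1.091 |

Curvature also makes extra capacity more effective. To guarantee $99\%$ of the prescient reward, $\kappa=4.1$ suffices on $2$-convex regions. On unrestricted convex regions, letting $p\downarrow1$ in Theorem IV.4 shows that $\kappa>49$ is necessary.

The second table gives the bounds of Theorem V.6, rounded outward. They do not depend on the number of users.

| SNR floor $\rho$ | 10 dB | 20 dB | 30 dB |
|---|---|---|---|
| Guaranteed by Greedy | 0.866 | 0.926 | 0.949 |
| Upper bound on $c(\mathcal S_\rho)$ | 0.897 | 0.935 | 0.954 |

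## VIII. Conclusion and Future Work

The worst-case value of deadline information is governed by the shape of the rate region. The classical fraction $1-1/e$ is optimal exactly for classes that approximate arbitrarily large time-sharing systems. We found the exact fraction for $p$-convex regions, the loss within a factor of two for every class, and the sharp high-SNR loss for parallel Gaussian streams.

Two questions remain open. One is the exact value of $c(\mathcal S_\rho)$ at finite SNR. The other is the exact fraction for $p$-convex user regions when each user may have a fixed number $d\ge2$ of active jobs.
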